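# Exploring a Linear MDP for All Rewards at the Cost of a Linear Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sample complexity of reward-free exploration in linear Markov decision processes whose transitions and rewards do not depend on time. With $d$ features, horizon $H$ and rewards in $[0,1]$, a set of $\tilde O(d^2H^2/\varepsilon^2)$ episodes collected without rewards yields an $\varepsilon$-optimal policy for every linear reward at once. The bound holds for all $\varepsilon$, with no lower-order term. Up to logarithms, it matches the lower bound for a single known reward. The best previous bound was $\tilde O(d^2H^4/\varepsilon^2)$.

The factor $H^2$ only reflects the scale of the returns. For rewards whose total is at most $1$, however sparse, we obtain the first horizon-free bound for reward-free exploration in linear MDPs: $\tilde O(d^4/\varepsilon^2)$ episodes. This improves to the optimal $\tilde O(d^2/\varepsilon^2)$ under discounting, or when the comparison policy has a horizon shorter by a constant fraction. The results are statistical: the algorithm is not computationally efficient.

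## 1 Introduction

An agent explores a Markov decision process (MDP) without seeing any reward, and must later return a good policy for whichever reward it is given. If the dynamics are the same at every step, does a long horizon make this exploration more expensive?

For tabular MDPs the answer is no, up to logarithms [ZDJ21]. The same is true of linear mixture MDPs [ZZG23]. Both results estimate the whole transition kernel. In a *linear MDP* [JYWJ20] this is impossible, because the number of unknown parameters grows with the number of states.

Reward-free methods for linear MDPs instead solve a separate regression problem at each step. They need $\tilde O(d^2H^5/\varepsilon^2)$ [WCS+22] or $\tilde O(d^2H^4/\varepsilon^2)$ episodes [HCH23], while a reduction from linear bandits gives the lower bound $\Omega(d^2H^2/\varepsilon^2)$. [WCS+22] leave the dependence on $H$ open. To our knowledge, no better bound is known when the dynamics and rewards do not depend on time.

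[ZLCD24] do share data between steps, and obtain horizon-free regret for one reward. Their exploration is driven by that reward, and their bound translates into $\tilde O(d^{11}/\varepsilon^2)$ episodes for returns in $[0,1]$.

We close the gap for time-independent linear MDPs.

- For rewards in $[0,1]$, we prove that $\tilde O(d^2H^2/\varepsilon^2)$ episodes suffice for all linear rewards simultaneously (Corollary 3). This is optimal (Proposition 8), and improves on the published bounds even for a single reward.
- For returns in $[0,1]$, we prove that $\tilde O(d^4/\varepsilon^2)$ episodes suffice. The optimal rate $\tilde O(d^2/\varepsilon^2)$ holds with a constant relative slack in the horizon (Corollary 3), and in discounted MDPs (Corollary 6).
- All these bounds come from one algorithm (Theorem 2). It deploys only $\tilde O(d)$ policies, and needs no reachability assumption and no bound on parameter norms.

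## 2 Problem and Notation

The state space $S$ is countable and the action space $A$ is finite. Their sizes do not enter the bounds. We write $X=S\times A$, and $P(s'|x)$ for the unknown transition kernel. An episode starts at a fixed state $s_0$. For $t=0,\dots,H-1$, the agent picks $a_t$ and observes $s_{t+1}\sim P(\cdot|x_t)$, where $x_t=(s_t,a_t)$.

For bounded functions $U$ on $S$ and $y$ on $X\times S$, set
$$PU(x)=\sum_{s'}P(s'|x)\,U(s'),\qquad Py(x)=\sum_{s'}P(s'|x)\,y(x,s').$$

The agent knows $d$ bounded features on $X$. Let $\mathcal L$ be their linear span. The MDP is *linear* if $PU\in\mathcal L$ for every bounded $U$. A *linear reward* is a function $r\in\mathcal L$ with values in $[0,1]$.

Let $J_r(\pi)=\mathbb E_\pi\sum_{t<H}r(x_t)$, and let $V^\star_{r,k}(s)$ be the optimal $k$-step value from $s$. A policy is $\varepsilon$-optimal if $J_r(\pi)\ge V^\star_{r,H}(s_0)-\varepsilon$. We say that $r$ has *unit return* if $V^\star_{r,H-t}(s)\le 1$ whenever $s$ can occur at time $t$. This holds in particular if the total reward of every episode is at most $1$ almost surely, as in [JA18].

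The problem is to collect few episodes, without knowing $r$, so that with probability $1-\delta$ they yield an $\varepsilon$-optimal policy for every $r$. The notation $\tilde O$ hides factors polylogarithmic in $d$, $H$, $1/\varepsilon$ and $1/\delta$.

## 3 Covering All Rewards with a Horizon-Free Number of Episodes

We first state the guarantee. The procedure achieving it is described in Section 4.

**Core idea.** Suppose that rewards are at most $1/H$. Then consecutive optimal value functions differ by at most $1/H$, so each one is nearly a supermartingale under *any* policy. Consequently, if two of them differ by at most $b$, their difference has total variance $O(b)$ along a whole episode. An episode can therefore serve as a single observation, for every reward and every number of remaining steps.

This leaves $H$ different estimation errors $e_1,\dots,e_H\in\mathcal L$. We arrange them on a tree, with increments $g_k$ along the edges. With $n$ episodes per deployed policy, the squared data norms of the $g_k$ sum to $\tilde O(d/n)$. A Gaussian combination $\zeta=\sum_k\omega_kg_k$ is then one linear function of small norm, and $\mathbb E|\zeta|$ dominates all the errors up to a logarithm.

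Since $|\zeta|$ does not depend on time, it can itself be used as a reward. Exploration repeatedly pursues the small-norm reward of this form with the largest optimistic value. After $\tilde O(d)$ rounds, no policy can collect much of any such reward, so no policy can accumulate much error.

**General statement.** We treat dense and sparse rewards together by capping the value near the end of the episode.

**Definition 1 (Capped value).** *Fix $\Delta\in\{1,\dots,H\}$ and let $u_k=\min(1,k/\Delta)$. For a reward $r$, set $V_0=0$ and*
$$V_k(s)=\min\big\{u_k,\ \max_a\,(r+PV_{k-1})(s,a)\big\}.$$
*The capped value of $r$ is $C_\Delta(r)=V_H(s_0)$.*

**Theorem 2 (One dataset serves all rewards).** *Let $\varepsilon,\delta\in(0,1)$ and $\kappa=\min(H/\Delta,\,d+1)$. In any linear MDP, Algorithm 1 runs $\tilde O(d)$ policies, each for $\tilde O(\kappa^2d/\varepsilon^2)$ episodes. With probability at least $1-\delta$, for every linear reward $r$, the policy $\pi_r$ that it returns satisfies*
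$$J_r(\pi_r)\ge C_\Delta(r)-\varepsilon .$$

Three choices of $\Delta$ give the usual settings.

**Corollary 3.** *Each of the following can be achieved with probability at least $1-\delta$.*

1. *For $\varepsilon\in(0,H)$, $\tilde O(d^2H^2/\varepsilon^2)$ episodes yield an $\varepsilon$-optimal policy for every linear reward.*
2. *For $\varepsilon\in(0,1)$, $\tilde O(d^4/\varepsilon^2)$ episodes yield an $\varepsilon$-optimal policy for every linear reward with unit return.*
3. *For $\alpha,\varepsilon\in(0,1)$, $\tilde O(d^2/(\alpha\varepsilon)^2)$ episodes yield $J_r(\pi_r)\ge V^\star_{r,\lceil(1-\alpha)H\rceil}(s_0)-\varepsilon$ for every linear reward with unit return.*

The first bound is optimal up to logarithms, and so is the third for constant $\alpha$ (Appendix, Proposition 8). The hard instances are linear bandits with a known reward function. In the worst case, therefore, neither the long horizon nor the unknown reward costs more than a polylogarithmic factor in these two settings.

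## 4 Collecting and Using the Data

The algorithm has an exploration phase and a planning phase. Both maximize over value functions that pass the same test. The parameters $n,\iota,\beta,\eta$, the finite $\eta$-net $\mathcal N\subset\mathcal L$ and the Euclidean norm $\|\cdot\|_\circ$ on $\mathcal L$ are specified in Appendix A.

**Tasks and candidates.** Let $\ell=\lceil\log_2H\rceil+1$ and $\mathcal M=\{1,2,4,\dots,2^{\ell-1}\}$. A task pays a reward during a limited number of steps, starting when the agent chooses.

**Definition 4.** *A task is a pair $(z,w)\in\mathcal N\times\mathcal M$. A candidate for this task is a sequence $q_1,\dots,q_H\in\mathcal L$ with values in $[0,1]$. Its value functions are $V_0=0$ and*
$$V_k(s)=\begin{cases}\min\{u_k,\ \max_a(|z|+q_k)(s,a)\},&k\le w,\\[2pt] \max\{V_w(s),\ \max_aq_k(s,a)\},&k>w.\end{cases}\tag{1}$$
*Its errors are $e_k=q_k-PV_{k-1}\in\mathcal L$. The exact solution of the task is the candidate whose errors all vanish.*

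The *policy of a candidate* keeps a counter $k$, initially $H$. At state $s$, if $k>w$ and $V_k(s)=V_w(s)$, it first resets $k$ to $w$. It then plays an action maximizing $|z|\mathbf 1_{k\le w}+q_k$, records the transition together with $k$, and decreases $k$ by one. Nothing is recorded once $k=0$.

A *batch* consists of $n$ episodes of one such policy. For batch $i$, a number $m\in\mathcal M$ and a function $f$, write
$$\langle f\rangle_{i,m}=\frac1n\sum f(x_t,s_{t+1}),$$
where the sum is over all recorded steps of the batch with counter at most $m$. In each episode these steps are consecutive, and there are at most $\min(m,H)$ of them.

**The consistency test.** The windows $K_m=\{k\le H: m/2<k\le m\}$, for $m\in\mathcal M$, partition $\{1,\dots,H\}$. We make each window a tree with root $k_0=\min K_m$. For $j\ge1$, the parent of $k=k_0+j$ is $k^-=k_0+j'$, where $j'$ is $j$ with its lowest nonzero binary digit cleared.

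Set $b_k=1$ at the root, and $b_k=2\kappa(k-k^-)/m$ elsewhere. Each value of $k-k^-$ contributes at most $\kappa/2$ to the sum of the $b_k$. Hence
$$1/H\le b_k\le\kappa,\qquad \sum_{k\in K_m}b_k\le\kappa\ell.\tag{2}$$
Every path to a root has at most $\ell$ nodes.

For a candidate, define
$$y_k(x,s')=\big(q_k(x)-V_{k-1}(s')\big)-\big(q_{k^-}(x)-V_{k^--1}(s')\big),$$
omitting the second bracket at a root. The function $y_k$ can be evaluated on the data. Its conditional mean $g_k=Py_k\in\mathcal L$ equals $e_k-e_{k^-}$, or $e_k$ at a root. Let $\sigma_k=36\sqrt{\kappa b_k\iota/n}$, and let $\operatorname{sgn}(0)=1$.

**Definition 5.** *A candidate is consistent with the batches collected so far if, for every $m\in\mathcal M$ and $k\in K_m$:*

- *(a) $\|y_k\|_\infty\le b_k$;*
- *(b) $\langle y_k^2\rangle_{i,m}\le28\kappa b_k$ for every batch $i$;*
- *(c) $\sum_i\langle\operatorname{sgn}(v)\,y_k\rangle_{i,m}^2\le\sigma_k^2$ for every $v\in\mathcal N$.*

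**The exploration phase.** For each $m$ we maintain a Euclidean norm on $\mathcal L$,
$$\|f\|_m^2=\frac{\|f\|_\circ^2}{n}+\sum_i\langle c_{i,m}f\rangle_{i,m}^2,\tag{3}$$
where $c_{i,m}\colon X\to\{\pm1\}$. Among tasks $(z,w)$ with $\|z\|_w\le\beta$ and their consistent candidates, we take one maximizing $V_H(s_0)$, and run its policy for a new batch $i$.

If $\langle|f|\rangle_{i,m}\le\|f\|_m$ for all $f\in\mathcal L$ and all $m$, the new batch is already covered by the earlier ones, and we stop. Otherwise we add it to the data, with signs $c_{i,m}$ chosen along the least covered direction.

**The planning phase.** Given $r$, we pick $z\in\mathcal N$ with $\|z-r\|_\infty\le\eta$ and set $w=2^{\ell-1}\ge H$. We return the policy of a consistent candidate for $(z,w)$ with the largest $V_H(s_0)$. Its counter is never reset, so it is a deterministic Markov policy.

**Limitations.** Maximizing over consistent candidates is a nonconvex problem, and we do not know how to do it in polynomial time.

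The analysis needs both the kernel and the reward to be independent of time. The bounds of [WCS+22, HCH23] do not need this, and we do not improve them in their more general setting.

For sparse rewards and an exact deadline, we settle the dependence on $H$ up to logarithms, but not the dependence on $d$. Its exponent lies between $2$ and $4$.

## 5 Related work

[JKSY20] formalized reward-free exploration in tabular MDPs. For time-independent tabular dynamics, [ZDJ21] obtain the horizon-free rate $\tilde O(|S|^2|A|/\varepsilon^2)$. For time-dependent dynamics, [RC26] prove a tight lower bound. [ZZG23] obtain $\tilde O(d^2/\varepsilon^2)$ in linear mixture MDPs, where the whole kernel has only $d$ parameters.

In linear MDPs, reward-free bounds went from $d^3H^6/\varepsilon^2$ [WDYS20] and $d^3H^5/\varepsilon^2$ [ZLKB20] to $d^2H^5/\varepsilon^2$ [WCS+22] and $d^2H^4/\varepsilon^2$ [HCH23]. The last paper also gives a lower bound $\Omega(d^2H^3/\varepsilon^2)$ for time-dependent kernels, so Corollary 3 cannot extend to that case.

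For one reward, the regret bound of [HZZG23] gives a leading term $d^2H^3/\varepsilon^2$. In discounted linear MDPs, [KKT+23] reach the rate of Corollary 6 for one reward and small $\varepsilon$, using a generative model.

The closest analysis is that of [ZLCD24], who prove regret $\tilde O(d^{5.5}\sqrt K+d^{6.5})$ over $K$ episodes for one unknown reward. We borrow their dyadic windows, and Propositions 9 and 10 adapt their bounds on the variation and the total variance of value functions. We add the chaining of errors along a tree, their domination by one time-independent reward, and a class of tasks that contains this reward.

Optimism over hypotheses tested on batches comes from [JKA+17, DKL+21]. Exploring so as to rule out possible Bellman errors appears in [CMK+22], and Gaussian linear rewards are used for exploration in [ZLKB20]. Here the Gaussian reward appears only in the proof. Our concentration argument combines an inequality of [BT08] with the method of mixtures [APS11].

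## 6 Conclusion

With bounded per-step rewards, learning near-optimal policies for all rewards in a time-independent linear MDP takes as many episodes as solving one linear bandit with the same range of returns, up to logarithms. The estimation errors at all steps are controlled by rewards that the agent can pursue while exploring. It remains to find an efficient algorithm, and to determine the exponent of $d$ for sparse rewards with an exact deadline.

## Outline of the Appendix

- Appendix A gives the parameters and the pseudo-code.
- Appendix B treats discounting, nonlinear rewards, and the lower bound.
- Appendix C contains the proofs.

## A Algorithm

By John's theorem, $\mathcal L$ has a Euclidean norm with $\|f\|_\circ\le\|f\|_\infty\le\sqrt d\,\|f\|_\circ$.

Given $n$, let $\eta=1/(100nH^2)$. Let $\mathcal N\ni0$ be an $\eta$-net of $\{f\in\mathcal L:\|f\|_\infty\le n\}$ in sup norm, with $|\mathcal N|\le(3n/\eta)^d$. Set
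$$T=\big\lfloor\ell d\log_2(1+dn^2H^2)\big\rfloor+1,\qquad \iota=T+\log\frac{4H\ell T|\mathcal N|^7}{\delta},\qquad \beta=108\,\kappa\sqrt{\frac{\ell\iota}{n}}.$$
We take the smallest $n$ for which $\beta\le\varepsilon/(1500\ell^3)$. Since $\iota=O(d\ell\log(2dnH)+\log(1/\delta))$, we have $n=\tilde O(\kappa^2d/\varepsilon^2)$ and $T=\tilde O(d)$. Moreover $n\ge\iota\ge T\ge d$, $n\ge\kappa$, and $H\eta\le\beta\le1$.

**Algorithm 1.** Start with no data. For $i=1,2,\dots$:

1. Among tasks $(z,w)$ with $\|z\|_w\le\beta$ and their consistent candidates, choose one maximizing $V_H(s_0)$.
2. Run its policy for $n$ episodes. This is batch $i$.
3. For each $m$, let $f_m$ maximize $\langle|f|\rangle_{i,m}$ subject to $\|f\|_m\le1$, and let $\Lambda_m$ be the maximum. The norm uses batches $1,\dots,i-1$.
4. If $\Lambda_m\le1$ for all $m$, discard batch $i$ and stop exploring.
5. Otherwise set $c_{i,m}=\operatorname{sgn}(f_m)$ for each $m$, and add batch $i$ to the data.

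Afterwards, answer each reward by the planning rule of Section 4.

The consistent candidates for a task form a compact set, so the maxima are attained. If there is no candidate to choose from, the algorithm stops with an arbitrary output. This does not happen on the event of Proposition 11.

## B Extended Results: Discounting, Nonlinear Rewards, and Optimality

### B.1 Discounted MDPs

Discounting removes the deadline, so sparse rewards cost nothing extra.

**Corollary 6.** *Consider a linear MDP with discount $\gamma\in(0,1)$ and resets to $s_0$. Let $\varepsilon\in(0,1)$ and $H=2\lceil\log(2/\varepsilon)/(1-\gamma)\rceil$. With probability at least $1-\delta$, $\tilde O(d^2/\varepsilon^2)$ trajectories of length at most $H$ yield an $\varepsilon$-optimal policy from $s_0$ for every linear reward whose optimal discounted value is at most $1$ at all states.*

After rescaling, $\tilde O\big(d^2/((1-\gamma)^3\varepsilon^2)\big)$ transitions suffice for all linear rewards with values in $[0,1]$.

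### B.2 Nonlinear Rewards

**Remark 7.** Let $\mathcal R$ be a finite set of arbitrary rewards $X\to[0,1]$, fixed before exploration. The proof never uses linearity of $z$ for the task solved in the planning phase. We may therefore allow $z\in\mathcal R$ there, after adding $\log(1+|\mathcal R|)$ to $\iota$ for the union bounds. Theorem 2 then also covers $\mathcal R$, with $\tilde O(\kappa^2d(d+\log|\mathcal R|)/\varepsilon^2)$ episodes, up to further powers of $\log\log|\mathcal R|$. Exploration only needs the size of $\mathcal R$.

### B.3 A Matching Lower Bound

The following is the linear bandit reduction of [WCS+22], adapted to our settings. We include a proof to check that it applies to time-independent MDPs.

**Proposition 8.** *Let $d\ge5$, $H\ge2$ and $\varepsilon\le1/64$. Consider an algorithm that knows the reward and uses at most $(d-4)^2/(12800\,\varepsilon^2)$ episodes. For each goal below, there is a linear MDP on which it fails with probability greater than $1/8$:*

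1. *finding an $H\varepsilon$-optimal policy for a linear reward;*
2. *reaching value $V^\star_{r,k}(s_0)-\varepsilon$ for a linear reward with unit return, for any given $2\le k\le H$;*
3. *finding an $\varepsilon$-optimal policy in the setting of Corollary 6, for $\gamma\ge1/2$.*

## C Proofs

We begin with two properties of exact solutions.

**Proposition 9 (Exact values vary slowly).** *The exact solution of any task satisfies, for $1\le k\le H$,*
$$PV_{k-1}(s,a)\le V_k(s),\qquad 0\le V_k-V_{k-1}\le\kappa/k .$$

*Proof.* The first inequality is immediate from (1) if $k>w$. For $k\le w$ it follows from (1) and $PV_{k-1}\le u_{k-1}\le u_k$. Monotonicity in $k$ follows by induction.

Let $\theta_k=\|V_k-V_{k-1}\|_\infty$, so that $\theta_1\le1/\Delta$. By the first inequality, the second line of (1) is also valid at $k=w$. Thus, for $k\ge2$,
$$\theta_k\le\max\big(u_k-u_{k-1},\ \|q_k-q_{k-1}\|_\infty\big),\qquad \|q_k-q_{k-1}\|_\infty\le\theta_{k-1}.$$
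Hence $\theta_k\le1/\Delta$ for all $k$. This gives $k\theta_k\le H/\Delta$, and also $k\theta_k\le1$ when $k\le\Delta$.

For $k>\Delta$ the cap is constant. So $\theta_k\le\|f_j\|_\infty$ for all $\Delta<j\le k$, where $f_j=q_j-q_{j-1}$. The functions $f_j\in\mathcal L$ are nonnegative and their sum is at most $1$.

For any points $x_j\in X$, the square matrix $(f_j(x_i))_{i,j}$ is therefore substochastic, and has rank at most $d$. Its eigenvalues have modulus at most $1$, so its trace is at most $d$. Taking suprema gives $\sum_j\|f_j\|_\infty\le d$, and so $(k-\Delta)\theta_k\le d$. Adding $\Delta\theta_k\le1$ gives $k\theta_k\le d+1$. ∎

**Proposition 10 (Small total variance under any policy).** *Fix the exact solution of a task, and $k\in K_m$. Conditionally on the earlier batches, batch $i$ violates condition (b) for this $k$ with probability at most $e^{-n}$.*

*Proof.* Write $y=y_k$, $b=b_k$, $V=V_{k-1}$ and $V'=V_{k^--1}$, with $V'=0$ at a root. Let $U=V-V'$ and $\theta=2\kappa/m$. Proposition 9 gives
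$$0\le U\le b,\qquad PV(s,a)\le V(s)+\theta,\qquad PV'(s,a)\le V'(s)+\theta .$$
We have $y(x,s')=PU(x)-U(s')$. In particular, condition (a) holds.

Next, $U-PU\le V-PV+\theta$, and the right-hand side is nonnegative. Therefore
$$Py^2=P(U^2)-U^2+(U+PU)(U-PU)\le G-PG+2b\theta,$$
where $G=2bV-U^2$. Since $U^2\le bV$, we have $0\le G\le2b$.

In one episode, let $Z_t=y(x_t,s_{t+1})^2$ if step $t$ is recorded with counter at most $m$, and $Z_t=0$ otherwise. Whether a step counts is known before its transition. The steps that count are consecutive and number at most $m$. The terms $G-PG$ thus telescope in conditional expectation, and
$$\mathbb E\Big[\sum_{j\ge t}Z_j\ \Big|\ s_0,\dots,s_{t+1}\Big]\le b^2+2b+2b\theta m\le7\kappa b .$$

We conclude by Khasminskii's moment argument. Let $Z=\sum_tZ_t$. Then $Z^p\le p!\sum_{t_1\le\dots\le t_p}Z_{t_1}\cdots Z_{t_p}$, and successive conditioning gives $\mathbb EZ^p\le p!\,(7\kappa b)^p$. Hence $\mathbb E\,e^{Z/(14\kappa b)}\le2$. The $n$ episodes are independent, so $\Pr(\langle y^2\rangle_{i,m}>28\kappa b)\le2^ne^{-2n}\le e^{-n}$. ∎

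The next result controls the noise of all batches jointly. As a consequence, the number of batches and $\log|\mathcal N|$ enter through their sum $\iota$, rather than their product.

**Proposition 11 (Validity of the test).** *With probability at least $1-3\delta/4$, the following hold at every stage of the algorithm.*

1. *The exact solution of every task is consistent.*
2. *Every consistent candidate satisfies $\sum_{k\in K_m}\|g_k\|_m^2\le\beta^2$ for all $m$.*

*Proof.* Fix $k\in K_m$ and the task parameter $w$. Write $b=b_k$ and $\langle\cdot\rangle_i=\langle\cdot\rangle_{i,m}$. There are at most $T$ batches, by the deterministic first paragraph of the proof of Proposition 13. Batches that are never run are regarded as empty.

*Discretization.* The function $y_k$ depends only on $z,q_k,q_{k^-},q_{k-1},q_{k^--1}$ and $q_w$, or on those among them that are defined. Replacing each by a nearest element of $\mathcal N$ gives a function $y$ with $\|y-y_k\|_\infty\le6\eta\le b$. There are at most $|\mathcal N|^6$ such functions. We only need those with $\|y\|_\infty\le2b$.

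*Concentration for a fixed function.* Fix such a $y$, and $v\in\mathcal N$. A variable $Z\in[0,B]$ satisfies $\mathbb Ee^{-Z/B}\le e^{-\mathbb EZ/(2B)}$. Apply this conditionally at each step, with $Z=y^2$ and $B=4b^2$. By Markov's inequality, for each $i$, with probability at least $1-e^{-\iota}$,
$$\langle Py^2\rangle_i\le2\langle y^2\rangle_i+8b^2\iota/n.\tag{4}$$

Let $\xi=\operatorname{sgn}(v)(y-Py)$, $S_i=n\langle\xi\rangle_i$ and $W_i=n\langle\xi^2+P\xi^2\rangle_i$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$, applied conditionally at each step, gives
$$\mathbb E\exp\sum_{i\le j}\big(\alpha_iS_i-\alpha_i^2W_i/2\big)\le1\qquad\text{for all }\alpha\in\mathbb R^j.$$
Let $\lambda=200n\kappa b$, and integrate over independent centered Gaussians $\alpha_i$ of variance $1/\lambda$:
$$\mathbb E\prod_{i\le j}\Big(1+\frac{W_i}\lambda\Big)^{-1/2}\exp\frac{S_i^2}{2(\lambda+W_i)}\le1 .$$
So for each $j\le T$, with probability at least $1-e^{-\iota}$,
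$$\max_{i\le j}W_i\le\lambda\quad\Longrightarrow\quad\sum_{i\le j}S_i^2\le4\lambda\Big(\iota+\frac T2\log2\Big)\le6\lambda\iota.\tag{5}$$

Over all choices of indices, each of (4), (5) and Proposition 10 involves at most $H\ell T|\mathcal N|^7$ events. Each event fails with probability at most $e^{-\iota}$. So they all hold with probability at least $1-3\delta/4$, which we now assume.

*Concentration for all candidates.* Suppose that $y_k$ satisfies (a) and (b), and let $y$ be its discretization. Then $\langle y^2\rangle_i\le28\kappa b+18\eta Hb\le29\kappa b$, and (4) gives $\langle Py^2\rangle_i\le66\kappa b$. Since $\xi^2+P\xi^2\le2y^2+2Py^2$, we get $W_i\le\lambda$. By (5), for every $v\in\mathcal N$,
$$\Big(\sum_i\langle\operatorname{sgn}(v)(y_k-g_k)\rangle_i^2\Big)^{1/2}\le\sqrt{1200\,\kappa b\iota/n}+12\eta H\sqrt T\le\sigma_k.\tag{6}$$

*Conclusion.* Exact solutions satisfy (a) and (b), by Proposition 10 and its proof. They have $g_k=0$, so (6) is condition (c). This proves the first claim.

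For a consistent candidate, $\|g_k\|_\infty\le b\le n$, so some $v\in\mathcal N$ is within $\eta$ of $g_k$. Then $\operatorname{sgn}(v)g_k\ge|g_k|-2\eta$. Whatever the signs in (3), condition (c) and (6) give
$$\|g_k\|_m\le\frac b{\sqrt n}+\Big(\sum_i\langle|g_k|\rangle_i^2\Big)^{1/2}\le\frac b{\sqrt n}+2\sigma_k+2\eta H\sqrt T\le3\sigma_k .$$
By (2), $\sum_{k\in K_m}9\sigma_k^2\le\beta^2$. This proves the second claim. ∎

**Proposition 12 (One random reward dominates a window of errors).** *Assume the event of Proposition 11. For a consistent candidate, define*
$$h_m=\Big(\sum_{k\in K_m}g_k^2\Big)^{1/2},\qquad \zeta_m=\sum_{k\in K_m}\omega_kg_k\in\mathcal L,$$
*where the $\omega_k$ are independent standard Gaussians. Then:*

1. *$|e_k|\le\sqrt\ell\,h_m$ for all $k\in K_m$.*
2. *$h_m=\sqrt{\pi/2}\;\mathbb E_\omega|\zeta_m|$ and $\mathbb E_\omega\|\zeta_m\|_m\le\beta$.*
3. *For any finite sequence $(x_j)$ in $X$ and any $u\ge0$,*
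$$\min\Big(u,\sum_jh_m(x_j)\Big)\le16\,\mathbb E_\omega\min\Big(u,\sum_j|\zeta_m(x_j)|\Big).$$

*Proof.* The error $e_k$ is the sum of the $g_j$ along the path from $k$ to its root. So the first claim is the Cauchy–Schwarz inequality.

The variable $\zeta_m(x)$ is a centered Gaussian with variance $h_m(x)^2$. Since $\|\cdot\|_m$ is Euclidean, $\mathbb E\|\zeta_m\|_m^2=\sum_k\|g_k\|_m^2\le\beta^2$. This gives the second claim.

For the third, let $Z=\sum_j|\zeta_m(x_j)|$ and $B=\sum_jh_m(x_j)$. We may assume $B>0$. Then $\mathbb EZ=\sqrt{2/\pi}\,B$, and $\mathbb EZ^2\le B^2$ by Minkowski's inequality. The Paley–Zygmund inequality gives $\Pr(Z\ge B/\sqrt{2\pi})\ge1/(2\pi)$. We conclude since $(2\pi)^{3/2}<16$. ∎

We will twice use the following consequence of (1). Along the policy of a candidate, let $k_t$ be the recorded counter at step $t$, and let $Y_t=V_{k_t}(s_t)\in[0,1]$. Set $Y_t=0$ once the counter has reached $0$. A reset leaves the value unchanged, and $q_k=e_k+PV_{k-1}$. So at each recorded step,
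$$Y_t\le|z(x_t)|\,\mathbf 1_{k_t\le w}+|e_{k_t}(x_t)|+\mathbb E[Y_{t+1}\mid s_0,\dots,s_t].\tag{7}$$

For a trajectory and a function $f\ge0$ on $X$, define
$$\Psi_m(f)=\min\Big(u_m,\ \sum_{k\in K_m}f(x_{H-k})\Big).$$

**Proposition 13 (Exploration covers all policies).** *Algorithm 1 runs at most $T$ batches. With probability at least $1-\delta$, the event of Proposition 11 holds and the final norms satisfy*
$$\mathbb E_\pi\Psi_m(|f|)\le15\,\ell^{3/2}\big(\beta+2\|f\|_m\big)$$
*for all $f\in\mathcal L$, all $m\in\mathcal M$ and all Markov policies $\pi$.*

*Proof.* *Termination.* The functional $f\mapsto\langle c_{i,m}f\rangle_{i,m}$ has dual norm at least $\Lambda_m$. Adding its square multiplies the determinant of the quadratic form $\|\cdot\|_m^2$ by at least $1+\Lambda_m^2$. So each batch that is kept at least doubles the product of the $\ell$ determinants. After at most $T\le n$ updates, each form is at most $1+dn^2H^2$ times its initial value $\|\cdot\|_\circ^2/n$. Keeping $T$ batches would give $2^T\le(1+dn^2H^2)^{\ell d}$, contradicting the definition of $T$.

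*The last optimistic value is small.* In any round, let $\rho_t$ be the sum of the first two terms on the right of (7), with $\rho_t=0$ at unrecorded steps. Let $R=\sum_t\rho_t$. Let $\tau$ be the first $t$ such that $\rho_0+\dots+\rho_t>1$, or $\tau=H$ if there is none. This is a stopping time, because $\rho_t$ is determined by $s_0,\dots,s_t$. By (7) and optional stopping,
$$V_H(s_0)\le\mathbb E\Big[\sum_{t<\tau}\rho_t+Y_\tau\Big]\le2\,\mathbb E\min(1,R).$$

The candidate is chosen before its batch is drawn. By Hoeffding's inequality, $\mathbb E\min(1,R)$ exceeds the batch average of $R$ by at most $\sqrt{\iota/n}\le\beta$. This holds in all rounds, except with probability $Te^{-\iota}\le\delta/4$.

In the last round, $\langle|f|\rangle_{i,m}\le\|f\|_m$ for all $f$ and $m$. Hence $\langle|z|\rangle_{i,w}\le\beta$, and Proposition 12 gives $\langle h_m\rangle_{i,m}\le\sqrt{\pi/2}\,\beta$. The batch average of $R$ is therefore at most $\beta+\ell^{3/2}\sqrt{\pi/2}\,\beta$, and
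$$V_H(s_0)\le7\ell^{3/2}\beta.\tag{8}$$
Exact solutions are consistent, and the last candidate was a maximizer. So (8) also holds for the exact solution of every task $(z,m)$ with $\|z\|_m\le\beta$.

*From tasks to policies.* Take such a task, its exact solution, and a trajectory of $\pi$. Set $\Phi_0=0$ and
$$\Phi_k=\min\big(u_k,\ |z(x_{H-k})|+\Phi_{k-1}\big)\quad(k\le m),\qquad \Phi_k=\Phi_{k-1}\quad(k>m).$$
Induction and Jensen's inequality give $\mathbb E_\pi[\Phi_k\mid s_{H-k}]\le V_k(s_{H-k})$. With $\bar m=\min(m,H)$,
$$\Phi_H=\min_{0\le j\le\bar m}\Big(u_j+\sum_{j<k\le\bar m}|z(x_{H-k})|\Big)\ge\tfrac12\Psi_m(|z|).$$
Indeed, if $j>m/2$ then $u_j\ge u_m/2$, and otherwise the sum includes all of $K_m$. So (8) gives $\mathbb E_\pi\Psi_m(|z|)\le14\ell^{3/2}\beta$.

*Removing the net.* If $\|f\|_m\le\beta/2$, then $\|f\|_\infty\le\sqrt{dn}\le n$. Pick $z\in\mathcal N$ within $\eta$ of $f$. Then $\|z-f\|_m\le2\eta H\sqrt T\le\beta/2$, so $\|z\|_m\le\beta$ and
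$$\mathbb E_\pi\Psi_m(|f|)\le14\ell^{3/2}\beta+H\eta\le15\ell^{3/2}\beta.$$
The general case follows by scaling, since $\Psi_m(c|f|)\le c\,\Psi_m(|f|)$ for $c\ge1$. ∎

**Proof of Theorem 2.** The number of episodes is at most $nT$. Assume the event of Proposition 13, which does not depend on $r$. Let $z$, $(V_k)$ and $\pi=\pi_r$ be given by the planning rule.

We have $\||z|-r\|_\infty\le\eta$, and each step of the capped recursion is $1$-Lipschitz. The exact solution of the planning task is consistent. Therefore
$$V_H(s_0)\ge C_\Delta(r)-H\eta .$$

Under $\pi$ the counter is $k_t=H-t$. Let $m(t)$ be the index of the window containing $k_t$. Let $\tau$ be the first time at which the running sum of $h_{m(t)}$ over the current window, including the current step, exceeds $u_{m(t)}$. Set $\tau=H$ if this never happens. Then
$$\sum_{t<\tau}h_{m(t)}(x_t)\le\sum_m\Psi_m(h_m).$$
If $\tau<H$, then also $Y_\tau\le u_{k_\tau}\le u_{m(\tau)}=\Psi_{m(\tau)}(h_{m(\tau)})$.

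Apply optional stopping to (7), using $r\ge0$ and the first claim of Proposition 12:
$$V_H(s_0)\le J_r(\pi)+H\eta+2\sqrt\ell\sum_m\mathbb E_\pi\Psi_m(h_m).$$
By Propositions 12 and 13,
$$\mathbb E_\pi\Psi_m(h_m)\le16\,\mathbb E_\omega\mathbb E_\pi\Psi_m(|\zeta_m|)\le240\,\ell^{3/2}\big(\beta+2\,\mathbb E_\omega\|\zeta_m\|_m\big)\le720\,\ell^{3/2}\beta .$$
There are $\ell$ windows, so
$$C_\Delta(r)-J_r(\pi)\le2H\eta+1440\,\ell^3\beta\le1500\,\ell^3\beta\le\varepsilon.\qquad∎$$

**Proof of Corollary 3.** For the first claim, apply Theorem 2 to $r/H$, with $\Delta=H$ and accuracy $\varepsilon/H$. Then $\kappa=1$. The cap $k/H$ changes nothing, so $C_H(r/H)=V^\star_{r,H}(s_0)/H$.

Now let $r$ have unit return. We claim that the capped values satisfy $V_k(s)\ge V^\star_{r,k-\Delta+1}(s)$ whenever $k\ge\Delta-1$ and $s$ can occur at time $H-k$. This is trivial for $k=\Delta-1$. For $k\ge\Delta$ the cap is $1$, and induction gives $V_k(s)\ge\min(1,V^\star_{r,k-\Delta+1}(s))$. The minimum can be dropped because $V^\star_{r,k-\Delta+1}(s)\le V^\star_{r,k}(s)\le1$. Hence
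$$C_\Delta(r)\ge V^\star_{r,H-\Delta+1}(s_0).\tag{9}$$
The second claim follows with $\Delta=1$ and $\kappa\le d+1$. The third follows with $\Delta=\lfloor\alpha H\rfloor+1$ and $\kappa\le1/\alpha$. ∎

**Proof of Corollary 6.** Add an absorbing state with zero reward, entered with probability $1-\gamma$ at each step. The agent can simulate this by tossing a coin. Since $1=P1\in\mathcal L$, the new MDP is linear once we add the indicator of the new state as a feature.

The rewards in the statement have unit return in this MDP. Apply Theorem 2 with $\Delta=H/2$ and accuracy $\varepsilon/2$, so that $\kappa\le2$. By (9), the capped value is at least the optimal discounted value minus $\gamma^\Delta\le\varepsilon/2$. Continuing the returned policy arbitrarily after $H$ steps can only add reward. ∎

**Proof of Proposition 8.** Let $p=d-4$, $A=\{\pm1\}^p$ and $\mu=16\varepsilon\le1/4$. The states are $s_0,s_+,s_-,s_\infty$. For $\vartheta\in\{\pm1\}^p$, action $a$ moves $s_0$ to $s_+$ with probability $\frac12+\frac\mu p\vartheta^\top a$, and to $s_-$ otherwise. The state $s_+$ moves to $s_\infty$, and $s_-$ and $s_\infty$ are absorbing. This MDP is linear for the four state indicators together with the features $a_j\mathbf 1_{s=s_0}$.

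Use the reward $\mathbf 1_{s\in\{s_+,s_\infty\}}$ for the first goal, and $\mathbf 1_{s=s_+}$ for the others. Let $D\in[0,2\mu]$ be the difference between $\frac12+\mu$ and the probability that the returned policy reaches $s_+$. Achieving any of the goals implies $D\le2\varepsilon=\mu/8$. Success with probability at least $7/8$ would thus give $\mathbb ED\le3\mu/8$ for every $\vartheta$.

Each episode reveals one Bernoulli variable with parameter in $[\frac14,\frac34]$. Flipping one coordinate of $\vartheta$ changes this parameter by $2\mu/p$, at a Kullback–Leibler cost of at most $\frac{64}3\mu^2/p^2$. There are at most $p^2/(50\mu^2)$ episodes, so the total divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Take $\vartheta$ uniformly at random. Each coordinate of the first action of the returned policy then differs from that of $\vartheta$ with probability at least $1/4$. Each such mistake adds $2\mu/p$ to $D$. So $\mathbb ED\ge\mu/2$, a contradiction. ∎
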